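# Separating the search directions of full-Newton step interior-point methods for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare interior-point methods whose search directions are obtained by applying a function $\varphi$ to the centering equation. Given two functions that satisfy mild regularity conditions and have different values of $\varphi''(1)/\varphi'(1)$, we construct problems with $n$ variables that separate them. From a perfectly centered point, the first function reaches accuracy $\epsilon$ in $O(\log(n/\epsilon))$ full steps with a small constant update parameter. The second needs $\Omega(\sqrt n)$ strictly feasible full steps to divide the duality gap by three, for every nonincreasing sequence of barrier parameters. Hence each of the functions $t$, $\sqrt t$ and $t-\sqrt t$ can beat the other two by a factor of order $\sqrt n$, which is the largest possible for this reduction of the gap. We also give problems that the direction of $t-\sqrt t$ solves in $O(\log(n/\epsilon))$ full steps, while the classical direction needs $\Omega(\sqrt n)$ steps with any centering parameters in $[0,1]$ and any common primal-dual step lengths in $(0,1]$. The lower bounds assume no neighbourhood of the central path.

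**Keywords** Linear optimization · Interior-point method · Full-Newton step · Search direction · Lower bound

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

Primal-dual interior-point methods (IPMs) for linear optimization (LO) apply Newton's method to the equations of the central path; see Roos, Terlaky and Vial [11] and Wright [13]. Darvay [3] observed that transforming the centering equation by a univariate function changes the direction, and he analysed the square root. Darvay, Papp and Takács [5] introduced $t-\sqrt t$ and proved the bound $O(\sqrt n\log(n/\epsilon))$ for the full-Newton step method with update parameter $\theta=1/(27\sqrt n)$. This function was later used for complementarity problems [4]. Whole classes of functions were treated by Haddou, Migot and Omer [7] and by Illés, Rigó and Török [8].

For LO these analyses give the same order of complexity as the identity map. The evidence that the function matters is numerical. In [5, Sect. 6] the functions $t$, $\sqrt t$ and $t-\sqrt t$ are run with full steps and constant $\theta$, and the last one is reported to perform best. We ask how large such an advantage can be, and whether it can be reversed.

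Several lower bounds for IPMs are known. Todd and Ye [12] showed that a class of long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Bertsimas and Luo [2] proved that the usual bound is tight for several potential reduction algorithms. Deza, Nematollahi and Terlaky [6] bent the central path by repeating constraints. On such problems Mut and Terlaky [9] obtained exponents arbitrarily close to $1/2$ for a variant of the Mizuno–Todd–Ye method. Allamigeon et al. [1] gave exponential bounds in the wide neighbourhood, using very large coefficients. We are not aware of an earlier example on which two transformations have iteration counts of different orders.

In this paper we construct such examples. The functions are regular in the sense of Sect. 3, the start is $x^0=s^0=e$, and all iterates must be strictly feasible.

- If $\varphi''(1)/\varphi'(1)\ne\psi''(1)/\psi'(1)$, then on suitable problems $\varphi$ needs $O(\log(n/\epsilon))$ full steps with a small constant $\theta$. On the same problems $\psi$ needs $\Omega(\sqrt n)$ full steps to divide the gap by three, for any nonincreasing barrier parameters (Theorem 6.3).
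- No fixed update parameter improves the order of the bound of [5], even on problems that the classical direction solves in $O(\log(n/\epsilon))$ steps (Corollary 6.4).
- If $\varphi''(1)\ne0$, as for $t-\sqrt t$, then the separation from the classical direction persists when the latter may use any centering parameters in $[0,1]$ and any common step lengths in $(0,1]$ (Theorem 6.5).

The results are asymptotic, and we make no attempt to obtain practical constants. We borrow the repetition of constraints from [6] and the self-dual form from [11, 14]. The tridiagonal chain of Sect. 4, along which a disturbance travels at bounded speed, is in the spirit of Nesterov's lower bounds for first-order methods [10].

Section 2 describes the form of our problems and Sect. 3 the directions. Section 4 contains the construction. The upper bound is proved in Sect. 5 and the lower bounds in Sect. 6.

Products and functions of vectors and of sequences are taken componentwise, and $e$ is the all-one vector. For a sequence $u$ we write $u^-_k=u_{k-1}$ and $\Delta u_k=u_k-u_{k-1}$. For vectors and their components the iteration index is a superscript.

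## 2 The LO problem

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ has $n$ columns and full row rank. In every method below, step $k$ adds to the current point the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\Phi_k(xs)-xs, \tag{2.1}$$
where $\Phi_k$ is a univariate function. We start from a point with $x^0s^0=e$. Since (2.1) is invariant under positive scaling of the columns, we may normalize this to $x^0=s^0=e$. We put
$$m_0=1,\qquad m_k=\Phi_k(m_{k-1}),\qquad h_k=\Delta m_k .$$

Our problems are specified by a finite set of *nodes* $i$ with positive integer weights $\pi_i$, a matrix $M$ with $\pi_iM_{ij}=-\pi_jM_{ji}$, and positive vectors with $\xi^0\eta^0=e$. The node variables are related by
$$\eta=\eta^0+M(\xi-\xi^0). \tag{2.2}$$
To obtain an LO problem, repeat node $i$ exactly $\pi_i$ times and denote the repeated vectors by $\bar\xi,\bar\eta$. Let $\bar M$ have the entry $M_{ij}/\pi_j$ for each copy of $i$ and each copy of $j$. Then $\bar M$ is skew-symmetric. With $q=\bar\eta^0-\bar M\bar\xi^0$, take $A=[\bar M,-I]$, $b=-q$ and $c=(q,0)$. Every nonnegative solution of (2.2) gives the feasible triple $x=(\bar\xi,\bar\eta)$, $y=\bar\xi$, $s=(\bar\eta,\bar\xi)$.

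For positive $\xi,\eta$ the matrix $\operatorname{diag}(\eta)+\operatorname{diag}(\xi)M$ is nonsingular, because a vector $u$ in its kernel satisfies $\sum\pi_i\eta_iu_i^2/\xi_i=0$. As (2.1) has a unique solution, the iterates keep the above form. With $w=\xi\eta$ they satisfy (2.2) and
$$\eta^{k-1}\xi^k+\xi^{k-1}\eta^k=w^{k-1}+\Phi_k(w^{k-1}). \tag{2.3}$$
An equivalent form of (2.3) is
$$w^k=\Phi_k(w^{k-1})+\Delta\xi^k\Delta\eta^k. \tag{2.4}$$

## 3 Search directions

Let $\varphi$ be of class $C^4$, with $\varphi'>0$, on an open interval containing $[1,\infty)$. Put
$$z(t)=t+\frac{\varphi(1)-\varphi(t)}{\varphi'(t)},\qquad \kappa_\varphi=\frac{\varphi''(1)}{\varphi'(1)} .$$
Then $z(1)=1$, $z'(1)=0$ and $z''(1)=\kappa_\varphi$. We call $\varphi$ *regular* if $z'$ is bounded on $[1,\infty)$ and $\limsup_{t\to\infty}z(t)/t<1$. All powers $t^\alpha$ with $\alpha>0$ are regular, and so is $t-\sqrt t$.

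| $\varphi(t)$ | interval | $z(t)$ | $\kappa_\varphi$ |
|---|---|---|---|
| $\sqrt t$ | $t>0$ | $2\sqrt t-t$ | $-1/2$ |
| $t$ | $t>0$ | $1$ | $0$ |
| $t-\sqrt t$ | $t>1/4$ | $t/(2\sqrt t-1)$ | $1/2$ |

A *full $\varphi$-step* is the Newton step for $\varphi(xs/\mu_k)=\varphi(e)$. It is (2.1) with $\Phi_k(w)=\mu_kz(w/\mu_k)$, and it is defined when the components of $xs/\mu_k$ lie in the interval. A *schedule* is any sequence $1=\mu_0\ge\mu_1\ge\mu_2\ge\dots>0$, which may depend on the problem. The algorithm of [5] with update parameter $\theta$ uses $\mu_k=(1-\theta)^{k-1}$ for $k\ge1$.

For the finitely many regular functions under discussion, fix $\delta\in(0,1/20]$, $L\ge1$ and $c_0>0$ such that $|z'|\le1/4$ on $[1-3\delta,1+3\delta]$ and
$$|z'(t)|\le L,\qquad |z(t)/t-1|\ge c_0\min\{|t-1|,1\}\qquad(t\ge1-3\delta). \tag{3.1}$$
This is possible because $z(t)-t$ vanishes only at $t=1$, where its derivative is $-1$.

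For a schedule put $t_k=m_{k-1}/\mu_k$, $\zeta_k=z'(t_k)$ and $\chi_k=z''(t_k)/\mu_k$. Define a linear operator $E$ on sequences by
$$(Ey)_0=0,\qquad (Ey)_k=\zeta_k(Ey)_{k-1}+y_k. \tag{3.2}$$
The schedule is *$\sigma$-short up to $k$*, where $\sigma\le\delta$, if $|t_j-1|\le\sigma$ for $1\le j\le k$. In this range $0<m_j\le2$, $0.9\le m_j/m_{j-1}\le1.1$, $|h_j|\le2\sigma m_j$ and $|\zeta_j|\le 1/4$. Induction gives, for $0\le p\le4$,
$$|y_j|\le Ym_j^p\ \ (j\le k)\quad\Longrightarrow\quad |(Ey)_j|\le2Ym_j^p\ \ (j\le k). \tag{3.3}$$

The following sequences describe how Newton's method approximates products:
$$u*v=uv-E(\Delta u\,\Delta v),\qquad g[u]=E(h\,\Delta u),$$
$$P[u]=u*m=um-g[u],\qquad S[u]=u*P[u]+\tfrac12E\big(\chi\,(g[u]^-)^2\big).$$
Let $g=g[m]$, $Q_2=P[m]=m^2-g$, $Q_3=P[Q_2]$, $Q_4=P[Q_3]$, and
$$\Omega=S[m]-Q_3,\qquad \Gamma=\tfrac12\big(S[m+Q_2]-S[m-Q_2]\big)-2Q_4 .$$
The first lemma shows that $\Omega$ and $\Gamma$ record the recent step sizes and the number $\kappa=z''(1)$.

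**Lemma 3.1** *If the schedule is $\sigma$-short up to $k$, then, with $h_j=0$ for $j\le0$,*
$$g_k=h_k^2+O(\sigma^3),\qquad \Omega_k=\frac{\kappa h_{k-1}^4}{2m_k}+O(\sigma^5),$$
$$\Gamma_k=h_kh_{k-1}(h_{k-2}^2-2h_{k-1}^2)+(2\kappa-1)h_{k-1}^4+O(\sigma^5).$$

*Proof* Let $f=g[Q_2]$ and $G=Q_2*Q_2-Q_4$. The product $*$ is bilinear and commutative, so
$$\Omega=\tfrac12E\big(\chi(g^-)^2\big),\qquad \Gamma=G+E(\chi g^-f^-),$$
$$G=-gQ_2+mf+E(h\Delta Q_3)-E\big((\Delta Q_2)^2\big).$$
From (3.2) we get
$$\Delta Q_2=2m^-h+(1-\zeta)g^-,\qquad \Delta Q_3=hQ_2+(m^--h)\Delta Q_2+(1-\zeta)f^- .$$
Put $H=f-2mg$. Substituting these expressions and using (3.2) again gives the exact recursions
$$H=\zeta H^-+(1-3\zeta)hg^--2h^3,\qquad G=\zeta G^-+hH^--(1-\zeta)(g^-)^2,$$
with $H_0=G_0=0$.

By (3.3), $g=O(\sigma^2m^2)$, $H=O(\sigma^3m^3)$, $G=O(\sigma^4m^4)$ and $\Omega=O(\sigma^4m^3)$. Since $\zeta=O(\sigma)$, it follows that
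$$g=h^2+O(\sigma^3m^2),\qquad H_k=h_k(h_{k-1}^2-2h_k^2)+O(\sigma^4),$$
$$G_k=h_kH_{k-1}-h_{k-1}^4+O(\sigma^5).$$
Finally, $\chi=(\kappa+O(\sigma))/m$ and $f=2mg+O(\sigma^3m^3)$. These give the formula for $\Omega_k$, and also $E(\chi g^-f^-)_k=2\kappa h_{k-1}^4+O(\sigma^5)$. □

## 4 A new family of problems

Fix the regular function $\varphi$ that is meant to be fast. The problem has three parts. A *core* makes $\Omega$ and $\Gamma$ available as linear forms in the variables. *Walls* force these forms to take, near $m=1/2$, the values produced by $\varphi$ with update parameter $\theta$. *Chains* keep the multipliers of the walls too small to affect the core during the first $K$ iterations.

We choose $\theta>0$ small, then $a\in(0,\theta^5]$ small, and then $\rho>0$ small with $1/\rho$ an integer. The integer $K\ge1$ is arbitrary. Put $\gamma=\theta^{9/10}$. Constants in $O(\cdot)$ depend only on the functions under discussion. Constants in $O_a(\cdot)$ may also depend on $\theta$ and $a$. None depends on $\rho$, $K$, the schedule or the iteration.

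**The core.** Level 0 consists of three nodes $c,+,-$ with
$$\eta_c=1,\qquad \eta_\pm=1\pm a\xi_\mp. \tag{4.1}$$
They start at $\xi_c^0=1$ and $\xi_\pm^0=1\mp b_0$, where $b_0\in(0,1)$ solves $b_0=a(1-b_0^2)$. Thus $\xi^0\eta^0=1$ at these nodes. Put
$$\tilde Q_2=\frac{\xi_--\xi_+}{2a},\qquad \tilde\Omega=\frac{\xi_++\xi_--2\xi_c}{2a^2}. \tag{4.2}$$

A *probe* with input $\tilde u$, a linear form in the variables $\xi$ of lower levels, is a pair of new nodes with $\eta=1\pm a\tilde u$ and $\xi^0=1/\eta^0$. Its outputs $\tilde P[\tilde u]$ and $\tilde S[\tilde u]$ are the two quotients in (4.2), with its own two variables in place of $\xi_\pm$.

Level 1 consists of three probes, with inputs $\tilde Q_2$ and $\xi_c\pm\tilde Q_2$. Level 2 consists of one probe, with input $\tilde Q_3=\tilde P[\tilde Q_2]$. All inputs are $O(1)$ at the start, so the starting values are positive. Put
$$\tilde\Gamma=\tfrac12\big(\tilde S[\xi_c+\tilde Q_2]-\tilde S[\xi_c-\tilde Q_2]\big)-2\tilde P[\tilde Q_3].$$

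**The walls.** Let $V_d=\gamma^2+d^2-2d\xi_c+\tilde Q_2$, $\Omega^*=\kappa_\varphi\theta^4/16$ and $\Gamma^*=(\kappa_\varphi-1)\theta^4/8$. The walls are the affine functions
$$V_d\qquad(d\in\gamma\mathbb Z\cap[0,3]), \tag{4.3}$$
$$V_{1/2}\pm\theta^{-3}(\tilde\Omega-\Omega^*), \tag{4.4}$$
$$V_{1/2}\pm\theta^{-3}(\tilde\Gamma-\Gamma^*). \tag{4.5}$$
The starting value $W^0$ of each wall $W$ is positive, by the case $k=0$ of Lemma 5.3.

**The chains.** Let $\ell=6K+2$ and $\nu=\rho^2/\ell$. Each wall $W$ receives its own nodes $0,1,\dots,\ell$, which start at $\xi=\eta=1$ and satisfy
$$\begin{aligned}\eta_0&=W/W^0+\nu(\xi_1-1),\\ \eta_1&=1-\nu(\xi_0-1)+\rho(\xi_2-1),\\ \eta_i&=1+\rho(\xi_{i+1}-\xi_{i-1})\qquad(1<i<\ell),\\ \eta_\ell&=1-\rho(\xi_{\ell-1}-1).\end{aligned} \tag{4.6}$$

**Weights and reactions.** Chain nodes have weight 1, and core nodes of level $j$ have weight $\ell^2\rho^{j-5}$. Let $i$ be a probe node or the node 0 of a chain, and suppose that $\eta_i$ contains the core variable $\xi_j$ with coefficient $B_{ij}$. We then add $-(\pi_i/\pi_j)B_{ij}(\xi_i-\xi_i^0)$ to $\eta_j$. After this, (2.2) holds with $\pi_iM_{ij}=-\pi_jM_{ji}$.

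Let $r_j$ be the sum of the terms added to $\eta_j$. Then $r^0=0$ and
$$\|r\|_\infty\le O_a(\rho)\Big(1+\max_{\rm probes}|\xi_i|+\rho^2\ell^{-2}\max_{\rm chains}|\xi_0|\Big). \tag{4.7}$$

This defines the *full problem*. The *reduced problem* is built in the same way from level 0 and the two walls (4.4) only.

Either problem has $n_K=\Theta(\rho^{-5}K^2)$ variables for large $K$, and $n_{K+1}/n_K\to1$. For a given large $n$, take the largest $K$ with $n_K\le n$, and add $n-n_K$ zero columns of unit cost. Their iterates are $x_i^k=m_k$ and $s_i^k=1$. Then $K\ge c_1\sqrt n$ with $c_1=c_1(\rho)>0$, and at least nine tenths of the variables belong to level 0.

## 5 Convergence analysis

The first two lemmas identify the variables of the core with the sequences of Sect. 3. They hold for the full steps of any of the regular functions under discussion, and they do not require the last iterate to be positive.

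**Lemma 5.1** *Let the schedule be $\delta$-short up to $k$. Suppose that at some node $\eta^j=1+au_j+r_j$ for $j\le k$, where $u_j=O(1)$, $|r_j|\le a^3$ and $r_0=0$. Then*
$$\xi^j=m_j-aP[u]_j+a^2S[u]_j+O(a^3m_j)\qquad(j\le k).$$

*Proof* By (3.3), $g[u]$, $P[u]$ and $S[u]$ are $O(m)$. Put $\hat\xi=m-aP[u]+a^2S[u]$ and $y=S[u]-uP[u]$. Then
$$\hat w:=\hat\xi\eta=m+ag[u]+a^2y+O(a^3m).$$
The definitions give
$$g[u]=\zeta g[u]^-+h\Delta u,\qquad y=\zeta y^-+\tfrac12\chi(g[u]^-)^2-\Delta u\,\Delta P[u].$$
Hence Taylor's formula yields $\hat w_j=\Phi_j(\hat w_{j-1})+\Delta\hat\xi_j\Delta\eta^j+O(a^3m_j)$.

Equation (2.4) can be written as $\xi^j=T_j(\xi^{j-1})$, where
$$T_j(\xi)=\big(\Phi_j(\xi\eta^{j-1})-\xi\Delta\eta^j\big)/\eta^{j-1}.$$
Thus $\hat\xi$ satisfies the same recursion up to $O(a^3m_j)$. For $|\xi-m_{j-1}|\le\delta m_{j-1}/2$ we have $|T_j'|\le1/4+O(a)\le1/3$. Since $\xi^0-\hat\xi_0=O(a^3)$ and $m_j\ge0.9\,m_{j-1}$, induction gives $\xi^j-\hat\xi_j=O(a^3m_j)$. □

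**Lemma 5.2** *Let the schedule be $\delta$-short up to $k$, and let $\|r^j\|_\infty\le a^3$ for $j\le k$. Then, at these iterates, every core node has $\eta=1+O(a)$ and $\xi=m(1+O(a))$. Moreover, $\xi_c,\tilde Q_2,\tilde\Omega,\tilde\Gamma$ differ from $m,Q_2,\Omega,\Gamma$ by $O(a)$.*

*Proof* Lemma 5.1 with $u=0$ gives $\xi_c=m+O(a^3m)$.

We next show by induction that $|\xi_\pm^j|\le3$. If this holds before iterate $j$, then Lemma 5.1 applies up to $j-1$ with $u=\pm\xi_\mp$. The equations (2.3) of the nodes $\pm$ then form a system for $\xi_\pm^j$ with matrix $I+O(a)$ and right-hand side $m_j+O(a)$. Hence $|\xi_\pm^j|\le3$, and therefore
$$\xi_\pm=m\mp aP[\xi_\mp]+a^2S[\xi_\mp]+O(a^3m).$$

By (3.3), the linear map $P$ and the quadratic map $S$ are Lipschitz on bounded sets in the supremum norm. Substituting the last formula into itself gives first $\xi_\pm=m\mp aQ_2+O(a^2)$, and then
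$$\xi_\pm=m\mp aQ_2+a^2(S[m]-Q_3)+O(a^3).$$
This proves the claims about $\tilde Q_2$ and $\tilde\Omega$.

For a probe with bounded input $\tilde u$, Lemma 5.1 gives $\tilde P[\tilde u]=P[\tilde u]+O(a)$ and $\tilde S[\tilde u]=S[\tilde u]+O(a)$. Applying this to level 1 and then to level 2 completes the proof. □

In the rest of this section we take full $\varphi$-steps with $\mu_k=(1-\theta)^{k-1}$. Here $t_1=1$ and $t_{k+1}=z(t_k)/(1-\theta)$. So the schedule is $2\theta$-short for all $k$, and $h_k=-\theta m_k(1+O(\theta))$ for $k\ge2$. The next lemma shows that the walls vary slowly along this run.

**Lemma 5.3** *Let $\|r^j\|_\infty\le a^3$ for $j\le k$. Then every wall satisfies*
$$W^k=\big(\gamma^2+(m_k-d)^2\big)\big(1+O(\theta^{1/10})\big),$$
*where $d=1/2$ for (4.4) and (4.5). If $k\ge1$, then $W^k/W^{k-1}=1+O(\theta^{1/10})$.*

*Proof* For $k\ge4$, Lemma 3.1 gives
$$\Omega_k=\tfrac12\kappa_\varphi\theta^4m_k^3+O(\theta^5),\qquad \Gamma_k=2(\kappa_\varphi-1)\theta^4m_k^4+O(\theta^5).$$
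For $k\le3$ both are $O(\theta^4)$, and $m_k=1+O(\theta)$. So, for all $k$, both $\Omega_k-\Omega^*$ and $\Gamma_k-\Gamma^*$ are $O(\theta^4|m_k-\frac12|+\theta^5)$. Also $g_k=O(\theta^2)$.

Put $U(m)=\gamma^2+(m-d)^2$. By Lemma 5.2,
$$W^k=U(m_k)+O(\theta|m_k-d|+\theta^2).$$
The first claim follows from $U\ge\max\{\gamma^2,2\gamma|m-d|\}$ and $\theta/\gamma=\theta^{1/10}$. The second follows from $|(\log U)'|\le1/\gamma$ and $h_k=O(\theta)$. □

We can now show that the constant update parameter is safe.

**Lemma 5.4** *On both problems, all full $\varphi$-steps with $\mu_k=(1-\theta)^{k-1}$ are defined and strictly feasible, and*
$$(1-\delta)\mu_ke\le x^ks^k\le(1+\delta)\mu_ke. \tag{5.1}$$

*Proof* Write $M=B+R$. Here $B$ contains the coefficients in (4.1), in the probe inputs and in the terms $W/W^0$. The matrix $R$ contains the reactions and the remaining coefficients of (4.6), so $\|R\|_\infty=O_a(\rho)$.

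We prove (5.1) by induction, together with
$$\|R(\xi^k-\xi^0)\|_\infty\le a^3. \tag{5.2}$$
Both hold for $k=0$. By Lemmas 5.2 and 5.3, if (5.2) holds up to an iterate, then at that iterate every $\eta_i$ is at least $\gamma^2/O(1)$. Moreover, $\eta_i$ has changed by a factor $1+O(\theta^{1/10})$ in the last step.

Assume (5.1) and (5.2) up to $k-1$. Then $\|\xi^{k-1}\|_\infty=O(\gamma^{-2})$, and the components of $w^{k-1}/\mu_k$ lie in $[1-2\delta,1+2\delta]$. So step $k$ is defined, and it solves
$$\big(\operatorname{diag}(\eta^{k-1})+\operatorname{diag}(\xi^{k-1})(B+R)\big)\Delta\xi^k=\Phi_k(w^{k-1})-w^{k-1}.$$

Without $R$, this matrix is lower triangular except for the block of the nodes $\pm$, which is $I+O(a)$. Its off-diagonal entries involve only $O_a(1)$ nodes. Its inverse therefore has $\infty$-norm $O_a(1)$, and for small $\rho$ the same is true with $R$. Hence $\|\Delta\xi^k\|_\infty=O_a(1)$, and (5.2) holds at $k$.

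Consequently $\eta^k>0$ and $\lambda:=\eta^k/\eta^{k-1}=1+O(\theta^{1/10})$ at every node. Multiplying (2.3) by $\lambda$ gives
$$w^k=\lambda\big(w^{k-1}+\Phi_k(w^{k-1})-\lambda w^{k-1}\big)=\mu_k\big(z(w^{k-1}/\mu_k)+O(\theta^{1/10})\big).$$
Since $|z-1|\le\delta/2$ on $[1-2\delta,1+2\delta]$, we obtain (5.1), and then $\xi^k>0$. The added columns satisfy (5.1) because $m_k=\mu_kz(t_k)$. □

## 6 Lower bounds

We begin with the chains. The next lemma applies to any steps of the form (2.1), and it uses only the values of $\Phi_j$ near $m_{j-1}$. Put $p=3K+1=\ell/2$.

**Lemma 6.1** *Let $k\le K$, and let the first $k$ steps be strictly feasible. For $1\le j\le k$, suppose that $m_{j-1}\ge1/2$, that $-3L\le m_j\le2$, and that $\Phi_j$ is $L$-Lipschitz on $|w-m_{j-1}|\le\delta/2$. Then, at the iterates $0,\dots,k$, every chain satisfies*
$$\xi_p,\xi_{p+1}\le3,\qquad \xi_i\le\ell/\rho\ \ (1\le i\le p),\qquad \xi_0\le2\ell^2/\rho^2,\qquad W\ge-\rho W^0 .$$

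*Proof* Let $\beta=\sqrt\rho$ and $d_i=\min\{i,\ell+1-i\}$. We claim that, for $j\le k$,
$$|\xi_i^j-m_j|\le\beta^{d_i-3j}\qquad\text{whenever }d_i>3j. \tag{6.1}$$
This is clear for $j=0$. Assume it for some $j<k$, and take a node with $\tau:=d_i-3j\ge2$. By (4.6), $|\eta_i^j-1|\le2\beta^{\tau+1}$, so $w_i^j=m_j+O(\beta^\tau)$. Thus (2.3) becomes
$$\eta_i^j\xi_i^{j+1}+\xi_i^j\eta_i^{j+1}=m_j+m_{j+1}+O(\beta^\tau).$$
Both terms on the left are positive, so $\xi_i^{j+1}=O(1)$. Inserting (4.6) for $\eta_i^{j+1}$ now gives
$$|\xi_i^{j+1}-m_{j+1}|\le O(\beta^\tau)+O(\beta^2)\,|\xi_{i+1}^{j+1}-\xi_{i-1}^{j+1}| .$$

Let $Y_\tau$ be the largest value of $|\xi_i^{j+1}-m_{j+1}|$ over the nodes with $d_i-3j\ge\tau$. We have shown that $Y_2=O(1)$, and that $Y_\tau=O(\beta^\tau+\beta^2Y_{\tau-1})$ for $\tau\ge3$. For small $\beta$, induction on $\tau$ gives $Y_\tau\le\beta^{\tau-3}$ for $\tau\ge3$. This proves (6.1) for $j+1$.

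Since $d_p=d_{p+1}>3K$, we obtain $\xi_p,\xi_{p+1}\le3$. For $1<i\le p$, the inequality $\eta_i>0$ gives $\xi_{i-1}<\xi_{i+1}+1/\rho$. Hence $\xi_i\le3+p/\rho\le\ell/\rho$ for $1\le i\le p$. Finally, $\eta_1>0$ gives $\nu(\xi_0-1)<1+\ell$, and $\eta_0>0$ gives $W/W^0>-\nu\xi_1\ge-\rho$. □

Next we show that the walls (4.3) force the schedule to be short. Put $\Lambda=6\sqrt L/c_0$.

**Lemma 6.2** *Consider full $\psi$-steps on the full problem, where $\psi$ is regular and the schedule is arbitrary. Let $k\le K$. Suppose that the first $k$ steps are defined and strictly feasible, and that $m_j>1/2$ for $j<k$. Then the schedule is $\Lambda\gamma$-short up to $k$. Moreover, $\|r^j\|_\infty\le a^3$ and $W^j\ge-a$ for all walls and all $j\le k$.*

*Proof* We use induction on $k$, the case $k=0$ being clear. Assume the statement up to $k-1$. Then $t_k\ge m_{k-1}/\mu_{k-1}\ge1-\delta/4$. By (3.1), $\Phi_k$ is $L$-Lipschitz on $|w-m_{k-1}|\le\delta/2$, and $m_k\ge-3L$. Also $m_k\le2$, because $z(t)\le t$ for $t\ge1$. So Lemma 6.1 applies, and $W^k\ge-a$.

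Lemma 5.2 applies up to $k-1$. Together with (2.3) and positivity, it gives $\xi^k=O(1)$ at every core node. Then (4.7) yields $\|r^k\|_\infty=O_a(\rho)\le a^3$. The equations (2.3) of level 0 now give $\xi_c^k,\xi_\pm^k=m_k+O(a)$. In particular, $m_k\ge-O(a)$.

Put $\tilde g=m^2-\tilde Q_2$. At the iterates $k-1$ and $k$ we have
$$V_d=\gamma^2+(m-d)^2-\tilde g+O(a).$$
Choosing in (4.3) a value $d$ within $\gamma$ of $m$ gives $\tilde g\le3\gamma^2$ at both iterates. Lemmas 3.1 and 5.2 also give $\tilde g_{k-1}\ge-3\gamma^2$.

By (4.1), at both iterates
$$w_+-w_-=2a(\xi_+\xi_--\tilde Q_2)+O(a^3)=2a\big(\tilde g+O(a)\big).$$
Subtracting the equations (2.4) of the nodes $+$ and $-$, we get
$$w_+^k-w_-^k\ge-L|w_+^{k-1}-w_-^{k-1}|+2a\,\Delta\xi_+^k\Delta\xi_-^k-O(a^3).$$
Hence $\tilde g_k\ge h_k^2-L|\tilde g_{k-1}|-O(a)$, and so $h_k^2\le7L\gamma^2$. Therefore $|z(t_k)/t_k-1|=|h_k|/m_{k-1}\le6\sqrt L\gamma$. By (3.1), $|t_k-1|\le\Lambda\gamma$. □

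We are ready to prove the main result.

**Theorem 6.3** *Let $\varphi$ be regular, and let $\Psi$ be a finite set of regular functions with $\kappa_\psi\ne\kappa_\varphi$ for all $\psi\in\Psi$. For every sufficiently small $\theta>0$ there is $c_1>0$ with the following property. For every sufficiently large $n$ there is an LO problem with $n$ variables and a feasible start $x^0=s^0=e$ such that:*

*(a) The full $\varphi$-steps with update parameter $\theta$ are all defined and strictly feasible. For every $\epsilon\in(0,n)$ they reach $x^Ts\le\epsilon$ within $1+\lceil\theta^{-1}\log(2n/\epsilon)\rceil$ steps.*

*(b) For every $\psi\in\Psi$, every schedule and every $k\le c_1\sqrt n$, if the first $k$ full $\psi$-steps are defined and strictly feasible, then $(x^k)^Ts^k>n/3$ and $\mu_k>1/3$.*

*Proof* Take the full problem. Part (a) follows from Lemma 5.4.

For (b), we show that $m_k>1/2$ for all $k\le K$ along such a run. Suppose that $k$ is the first index with $m_k\le1/2$. By Lemma 6.2, $h_j=O(\gamma)$ for $j\le k$. Hence $k\ge4$, and for $j\in\{k-2,k-1,k\}$ we have $m_j=\frac12+O(\gamma)$ and $V_{1/2}^j=O(\gamma^2)$.

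Below, $o(\cdot)$ refers to $\theta\to0$. Both $\theta^3\gamma^2$ and $\gamma^5$ are $o(\theta^4)$. The walls (4.4) and (4.5), together with Lemma 5.2, give
$$\Omega_j=\Omega^*+o(\theta^4),\qquad \Gamma_j=\Gamma^*+o(\theta^4)\qquad(j=k-2,k-1,k). \tag{6.2}$$
By Lemma 3.1, the first relation says that
$$\kappa_\psi h_i^4=\kappa_\varphi\theta^4/16+o(\theta^4)\qquad(i=k-3,k-2,k-1).$$
Since $\kappa_\psi\ne\kappa_\varphi$, this is impossible if $\kappa_\psi=0$, and also if $\kappa_\varphi/\kappa_\psi<0$. Otherwise $h_i^4=(\alpha+o(1))\theta^4/16$, where $\alpha=\kappa_\varphi/\kappa_\psi\ge0$ and $\alpha\ne1$. Lemma 3.1 then gives
$$\Gamma_{k-1}-2\Omega_{k-1}=h_{k-1}h_{k-2}(h_{k-3}^2-2h_{k-2}^2)-h_{k-2}^4+o(\theta^4).$$
According to the sign of $h_{k-1}h_{k-2}$, this equals $-\alpha\theta^4/8+o(\theta^4)$ or $o(\theta^4)$. By (6.2), however, it equals $\Gamma^*-2\Omega^*+o(\theta^4)=-\theta^4/8+o(\theta^4)$. This is a contradiction for small $\theta$.

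Thus $m_k>1/2$, and $\mu_k=m_k/z(t_k)>1/3$. By Lemma 5.2 the products at level 0 are $m_k+O(a)$. They account for at least nine tenths of the variables, so the gap exceeds $n/3$. □

The functions $t$, $\sqrt t$ and $t-\sqrt t$ have distinct values of $\kappa$. So any one of them may be taken as $\varphi$, with the other two forming $\Psi$. Each of the three reduces the gap to $n/3$ in $O(\sqrt n)$ short steps on every problem with this start [3, 5, 11]. Hence the order in (b) cannot be increased.

For the algorithm of [5] we also recover the logarithmic factor.

**Corollary 6.4** *Take $\varphi(t)=t$ or $\varphi(t)=\sqrt t$, and $\Psi=\{t-\sqrt t\}$, in Theorem 6.3. Let $0<\epsilon\le n/3$. Suppose that the algorithm of [5], with any fixed update parameter $\theta'\in(0,1)$, reaches $x^Ts\le\epsilon$ on this problem by defined and strictly feasible steps. Then it takes $\Omega(\sqrt n\log(n/\epsilon))$ steps.*

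*Proof* By part (b), $(1-\theta')^{\lfloor c_1\sqrt n\rfloor-1}>1/3$. Hence $-\log(1-\theta')$ is at most a constant times $1/\sqrt n$. For this function $z\ge1$. So (2.1) and $\Delta x^T\Delta s=0$ give $(x^k)^Ts^k\ge n(1-\theta')^{k-1}$, and the claim follows. □

Finally, we allow the classical direction to use damping. A *classical step* is (2.1) with
$$\Phi_k(w)=(1-\lambda_k)w+\lambda_k\mu_k,\qquad 0<\lambda_k\le1,\qquad 0\le\mu_k\le(x^{k-1})^Ts^{k-1}/n .$$
Here $\lambda_k$ is the common primal-dual step length, and the numbers $\mu_k$ need not be monotone. This covers the usual feasible short-step, long-step and Mizuno–Todd–Ye methods [13].

**Theorem 6.5** *Let $\varphi$ be regular with $\varphi''(1)\ne0$, for instance $\varphi(t)=t-\sqrt t$. For every sufficiently small $\theta>0$ there is $c_1>0$ with the following property. For every sufficiently large $n$ there is an LO problem with $n$ variables and a feasible start $x^0=s^0=e$ on which Theorem 6.3(a) holds, while any $k\le c_1\sqrt n$ strictly feasible classical steps leave $(x^k)^Ts^k>n/2$.*

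*Proof* Take the reduced problem. Lemma 5.4 gives the first claim.

For classical steps, $(x^j)^Ts^j=nm_j$ and $|h_j|\le\lambda_j$. In this proof $E$ is defined by (3.2) with $\zeta_j=1-\lambda_j$. It preserves inequalities, and $E\lambda\le1$. By (2.4), the deviation $\omega_i=w_i-m$ of any node satisfies
$$\omega_i=E(\Delta\xi_i\Delta\eta_i). \tag{6.3}$$

Let $k\le K$, and suppose that $m_j>1/2$ for $j<k$. Lemma 6.1 and (4.7) give $\|r^j\|=O_a(\rho)$ for $j\le k$. Let $J=\{c,+,-\}$. We show by induction that $|\omega_i|\le2a$ on $J$ up to iterate $k$. This holds at the start, so assume it before iterate $k$.

By (4.1), $\xi_+(1+r_+)+\xi_-(1+r_-)=w_++w_-$. Hence the earlier iterates have bounded $\xi_i$, and so $\eta_i=1+O(a)$ and $\xi_i=m+O(a)$ on $J$. The step equations read $\eta_i^-\Delta\xi_i+\xi_i^-\Delta\eta_i=h-\lambda\omega_i^-$. Solving them on $J$ gives, for all steps up to $k$,
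$$\Delta\xi_i=h-m^-\Delta r_i+O(a)(\lambda+\|\Delta r\|). \tag{6.4}$$
In the sum over $J$, the terms of $\Delta\xi_i\Delta\eta_i$ that come from (4.1) cancel. Since $m^->1/2$, we obtain at iterate $k$
$$\sum_{i\in J}\omega_i=E\Big(\sum_{i\in J}\Delta\xi_i\Delta r_i\Big)\le-\tfrac14E(\|\Delta r\|^2)+O_a(\rho). \tag{6.5}$$

We bound the same sum from below. Let $I$ consist of $J$ and the nodes $0,\dots,p$ of both chains. By weighted skew-symmetry, $\sum_{i\in I}\pi_i\Delta\xi_i\Delta\eta_i$ is the sum of $\rho\,\Delta\xi_p\Delta\xi_{p+1}$ over the two chains, which is $O(1)$. So (6.3) gives $\sum_{i\in I}\pi_i\omega_i\ge-O(K)$.

In each chain, (4.6) telescopes to
$$\sum_{i=0}^pw_i=\xi_0\Big(\frac W{W^0}-\nu\Big)+(1+\nu-\rho)\xi_1+\sum_{i=2}^p\xi_i+\rho\,\xi_p\xi_{p+1}.$$
This is $O_a(\ell^2/\rho^2)$ by Lemma 6.1, because (6.4) shows that $W=O_a(1)$. Now $\omega_i\le w_i$, and the nodes of $J$ have weight $\ell^2\rho^{-5}$. It follows that $\sum_{i\in J}\omega_i\ge-O_a(\rho)$. By (6.5), $E(\|\Delta r\|^2)=O_a(\rho)$.

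Now (6.3) and (6.4) yield
$$\omega_c=O_a(\rho),\qquad \omega_\pm=\pm aE(\Delta\xi_+\Delta\xi_-)+O_a(\rho),$$
$$E(\Delta\xi_+\Delta\xi_-)=E(h^2)+O(a).$$
Since $0\le E(h^2)\le1$, the induction is complete.

Adding and subtracting the products $w_\pm$, we also obtain at iterate $k$
$$\xi_c=m+O_a(\rho),\qquad \tilde\Omega=O_a(\rho),\qquad \tilde Q_2=m^2-E(h^2)+O(a).$$
Suppose that $m_k\le1/2$. Then $E(h^2)_k\ge h_k^2\ge(m_k-\frac12)^2$, so $V_{1/2}^k\le\gamma^2+O(a)$. One of the walls (4.4) is then at most
$$\theta^{9/5}-|\kappa_\varphi|\theta/16+O(a)<-a .$$
This contradicts Lemma 6.1. Hence $m_k>1/2$ for all $k\le K$. □

## 7 Conclusion

The transformation of the centering equation can change the number of full-Newton steps on a given problem by a factor of order $\sqrt n$. The direction of $t-\sqrt t$ attains this advantage over the square root direction with full steps. It also attains it over the classical direction with any common step lengths in $(0,1]$. On other problems it loses the same factor to either of them, for every nonincreasing choice of its barrier parameters. Thus the numerical advantage reported in [5] can be unbounded, but it does not hold on all problems.

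Our argument does not separate two functions with the same value of $\varphi''(1)/\varphi'(1)$, such as $t-\sqrt t$ and $t^{3/2}$. It also leaves open the cases of damped steps for nonclassical directions, different primal and dual step lengths, and higher-order corrections.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
2. D. Bertsimas, X. Luo, On the worst case complexity of potential reduction algorithms for linear programming. Math. Program. **77**, 321–333 (1997)
3. Zs. Darvay, New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
4. Zs. Darvay, T. Illés, J. Povh, P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction. SIAM J. Optim. **30**(3), 2628–2658 (2020)
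5. Zs. Darvay, I.-M. Papp, P.-R. Takács, Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**, 27–42 (2016)
6. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
7. M. Haddou, T. Migot, J. Omer, A generalized direction in interior point method for monotone linear complementarity problems. Optim. Lett. **13**, 35–53 (2019)
8. T. Illés, P.R. Rigó, R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl. **202**, 27–49 (2024)
9. M. Mut, T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University (2014)
10. Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004)
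11. C. Roos, T. Terlaky, J.-Ph. Vial, *Theory and Algorithms for Linear Optimization* (Springer, New York, 2005)
12. M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
13. S.J. Wright, *Primal-Dual Interior-Point Methods* (SIAM, Philadelphia, 1997)
14. Y. Ye, M.J. Todd, S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
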